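# Hidden Convexity and Zero Duality Gap for the Non-monotone Obstacle Problem of the Gao Beam under Lifting Loads

Claude

*Autonomous unpublished manuscript*

**Abstract** Beyond the Euler load, the obstacle problem for the Gao beam is a non-monotone variational inequality. This paper shows that its energy has a hidden convexity for every axial load. The beam is uniform, each end is hinged or clamped and lies above the obstacle, and the transverse load is lifting, that is, zero or directed away from the obstacle. The new unknown is the squared deflection, regarded as a function of the logarithmic slope. It follows that at most one solution has a single hump. This solution exists unless the straight beam is optimal, it is a global minimizer, and it is given by an explicit strictly convex program. The classical Lagrangian dual has no gap, and the dual variational inequality is strictly monotone. Examples show that the canonical dual can have a gap in this setting, and that the sign condition on the load cannot be dropped.

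## 1 Problem and Motivation

This paper is concerned with the variational inequality

$$(VI):\quad \bar w\in\mathscr K,\qquad \langle \delta J(\bar w),\,w-\bar w\rangle\ge 0\quad\forall w\in\mathscr K, \tag{1}$$

in which $\delta J$ is the Gâteaux derivative of

$$J(w)=E(w)-\int w\,df,\qquad E(w)=\int_0^1\Big[\frac a2 (w'')^2+W(w')\Big]dx, \tag{2}$$

and $a>0$ is a constant. Each end of $[0,1]$ is either hinged or clamped. The space $X$ consists of the functions $w\in H^2(0,1)$ with $w(0)=w(1)=0$ and with $w'=0$ at the clamped ends. The feasible set is $\mathscr K=\{w\in X\mid w\ge\psi\}$. We make the following assumptions.

- **(A1)** $W\in C^2(\mathbb R)$ is even and bounded below, $W(0)=0$, and $W(s)/s$ is strictly convex on $(0,\infty)$.
- **(A2)** The load $f$ is a finite nonnegative measure on $(0,1)$.
- **(A3)** The obstacle $\psi:[0,1]\to[-\infty,\infty)$ is upper semicontinuous, with $\psi(0)<0$ and $\psi(1)<0$.

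Point loads, point obstacles and the absence of an obstacle are all allowed. The main example is the double-well potential

$$W(s)=\frac12\Big(\frac12s^2-\lambda\Big)^2-\frac{\lambda^2}{2}=\frac18s^4-\frac\lambda2s^2, \tag{3}$$

which satisfies (A1) for every axial load $\lambda$. With this potential, (1) is the contact problem for the nonlinear beam of Gao [10]. The operator $\delta J$ is then monotone only up to the Euler load $\lambda_E=\min_{w\ne0} a\|w''\|_2^2/\|w'\|_2^2$.

Duality for monotone variational inequalities goes back to Mosco [18]. Without monotonicity, this classical duality usually has a gap. For that reason Liu, Gao and Wang [14], whose motivating example is (1)–(3), turned to canonical duality theory [11]. They proved, for a finite-dimensional model, that a solution is a global minimizer if a matrix $\mathbf G$ formed from its dual variables is positive semidefinite. Canonical dual finite element methods for the beam [1, 5, 20] rest on the same condition. It is only sufficient, and Example 1 below shows that under strong compression no solution need satisfy it. No general remedy can be expected, since even finding a KKT point of a quadratic function on a box is CLS-complete [9].

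Other work on the beam treats contact by control methods [15, 16] and buckling without transverse load [19]. For hinged ends without load or obstacle, $E$ is the van der Waals energy of $w'$ with zero mass. Its minimizers are monotone [6], and its critical points have been counted [13]. For the related obstacle problem of elastic graphs, uniqueness among symmetric graphs over a symmetric cone is proved in [17, 21]. To our knowledge, no theorem gives uniqueness of the minimizer or exact duality for (1)–(3) at all axial loads with a general load or obstacle.

Call $w\in X$ an *arch* if $w\not\equiv0$ and, for some $c$, it is nondecreasing on $[0,c]$ and nonincreasing on $[c,1]$. Under (A1)–(A3) we prove the following.

1. At most one solution of $(VI)$ is an arch. It exists unless $0$ minimizes $J$ on $\mathscr K$. It is a global minimizer, and it is obtained from a strictly convex program (Theorems 1 and 2).
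2. The classical dual has no gap, and the dual variational inequality is strictly monotone (Theorem 3).
3. The global minimizer is unique, up to sign when no transverse force acts (Theorem 4).
4. For the potential (3), if $f\ne0$ or $\max\psi>0$, the minimizers form a continuous branch in $\lambda$ from which no other solution bifurcates (Theorem 5).

The method has several antecedents. For second-order problems, convexity in $w^2$ is a classical route to uniqueness [2, 4], but the bending energy is not convex in that variable. Bianchini, Henrot and Takahashi [3] study the elastic energy of convex curves with the normal angle as independent variable. We use $w'/w$ instead. The resulting linear structure is the addition of the moment measures [8] of $w^2$, which is the Blaschke addition of log-concave functions [7]. The main new point is that the beam energy and all the constraints are convex for this addition. A different hidden convexity in elasticity appears in [12].

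Section 2 constructs the convex program, and Sect. 3 proves that it is exact. Section 4 treats duality and uniqueness. Examples follow in Sect. 5, and Sect. 6 concludes.

## 2 Optimization Problem and Its Convex Form

The optimization problem associated with $(VI)$ is

$$(OP):\quad \min\{J(w)\mid w\in\mathscr K\}.$$

By (A3), $\psi$ is bounded above and negative near the ends, so $\mathscr K$ is nonempty. The functional $J$ is coercive and weakly lower semicontinuous. Hence $(OP)$ has global minimizers, and they solve $(VI)$. We write $u=w'$ throughout.

**Lemma 1.** *A function $w\in\mathscr K$ solves $(VI)$ if and only if there is a finite measure $\mu\ge0$, concentrated on the contact set $\{w=\psi\}$, such that with $\nu=f+\mu$*

$$\int_0^1\big[aw''v''+W'(w')v'\big]dx=\int v\,d\nu\qquad\forall v\in X. \tag{4}$$

*In this case $u\in W^{2,\infty}(0,1)$, $u'=0$ at each hinged end, and*

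$$g:=W'(u)-au''\quad\text{satisfies}\quad g'=-\nu. \tag{5}$$

**Proof.** Sufficiency is immediate. If $w$ solves $(VI)$, then $\delta J(w)$ is nonnegative on nonnegative functions, so on $(0,1)$ it is a measure $\mu\ge0$. By (A3), the contact set is a compact subset of $(0,1)$. If the support of $v\in X$ misses this set, then $w\pm tv\in\mathscr K$ for small $t$, and $\langle\delta J(w),v\rangle=0$. This gives (4) with $\mu$ finite. The rest follows by integration by parts. ∎

We call $\mu$ the *contact force* and $\nu$ the *total force*.

If $\log w$ is strictly concave, we can use $r=w'/w$ as the independent variable and $m=w^2$ as the unknown. We describe this transformation in the reverse direction. Consider the functions $m\in C^1(\mathbb R)$ with

$$m(\pm\infty)=0,\qquad m'(r)=-2r\rho(r),\qquad \rho\ \text{continuous and positive}. \tag{6}$$

Then $m>0$, and $\rho$ depends linearly on $m$. Put

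$$\ell(m)=\int_{\mathbb R}\frac\rho m\,dr,\qquad B(m)=\int_{\mathbb R}\frac{(m-r^2\rho)^2}{\rho}\,dr .$$

Let $\mathscr M$ be the set of functions (6) such that

- $\ell(m)\le1$ and $B(m)<\infty$;
- $r^2m(r)\to0$ as $r\to+\infty$, if the left end is clamped;
- $r^2m(r)\to0$ as $r\to-\infty$, if the right end is clamped.

For $m\in\mathscr M$ define

$$x_m(r)=\int_r^\infty\frac\rho m\,ds\quad(r>0),\qquad x_m(r)=1-\int_{-\infty}^r\frac\rho m\,ds\quad(r<0).$$

This maps the two half-lines diffeomorphically onto intervals $(0,c_-)$ and $(c_+,1)$, where $c_+-c_-=1-\ell(m)\ge0$. The deflection $w_m$ is defined by

$$w_m(x_m(r))=\sqrt{m(r)},\qquad w_m=\sqrt{m(0)}\ \text{ on }[c_-,c_+],\qquad w_m(0)=w_m(1)=0. \tag{7}$$

Thus any unused length becomes a flat piece at the top.

Let $\theta(r)=0$ for $r>0$ and $\theta(r)=1$ for $r<0$. For $r\neq0$ put

$$\Gamma_m(r)=\exp\int_0^1\log m(r/t)\,dt,\qquad \psi^\sharp(r)=\sup_{0<x<1}\psi_+(x)^2e^{-2r(x-\theta(r))},$$

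where $\psi_+=\max(\psi,0)$. Finally, define $V$ on $[0,\infty)$ by $V(s^2)=W(s)-\int_0^sW(t)\,dt/t$. The transformed problem is

$$(CP):\quad \min_{m\in\mathscr M}\Big\{\Pi(m)=\frac a2B(m)+\int_{\mathbb R}\frac{V(r^2m)}{r^2}\,dr-\int w_m\,df\Big\}\quad\text{s.t. }\ \Gamma_m\ge\psi^\sharp .$$

**Theorem 1.** *Assume (A1)–(A3).*

*(a) For $m\in\mathscr M$ we have $w_m\in X$, $J(w_m)=\Pi(m)$, and*

$$w_m(x)^2=\inf_{r\ne0}\Gamma_m(r)\,e^{2r(x-\theta(r))},\qquad 0<x<1. \tag{8}$$

*In particular, $w_m\in\mathscr K$ if and only if $\Gamma_m\ge\psi^\sharp$.*

*(b) The set $\mathscr M$ is a convex cone, and $m\mapsto w_m(x)^2$ is concave for each $x$. The feasible set of $(CP)$ is convex, and $\Pi$ is strictly convex on $\mathscr M$.*

**Proof.** (a) Write $w=w_m$. Since $x_m'=-\rho/m$, differentiation of (7) gives, at $x=x_m(r)$,

$$u=r\sqrt m,\qquad u'=-\sqrt m\,\frac{m-r^2\rho}{\rho},\qquad u^2-wu'=\frac{m^2}{\rho}. \tag{9}$$

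The slope $u$ is continuous across $c_\pm$, and $\int_0^1(u')^2dx=B(m)$. Hence $w\in H^2(0,1)$. The squared end slopes are the limits of $r^2m$ at $\pm\infty$, so $w\in X$.

Let $\omega(s)=\int_0^1 W(ts)/(ts)\,dt$. This function is $C^1$ because $W(s)/s$ is. It satisfies $s^2\omega'(s)=W(s)-s\omega(s)=V(s^2)$. Therefore

$$\big(w\,\omega(u)\big)'=W(u)-\omega'(u)\,(u^2-wu').$$

We integrate over $(0,1)$. The flat piece contributes nothing, and (9) gives

$$\int_0^1W(u)\,dx=\int_0^1\omega'(u)(u^2-wu')\,dx=\int_{\mathbb R}\frac{V(r^2m)}{r^2}\,dr,$$

with absolute convergence. Thus $J(w_m)=\Pi(m)$.

Since $(\log m)'=-2r\rho/m$, Tonelli's theorem gives

$$\int_r^\infty\frac\rho m\,ds=\int_r^\infty\frac{\log m(r)-\log m(s)}{2s^2}\,ds\qquad(r\ge0), \tag{10}$$

and the same identity on $(-\infty,r)$ for $r\le0$. The substitution $s=r/t$ turns these identities into

$$\log\Gamma_m(r)=\log m(r)-2r\big(x_m(r)-\theta(r)\big).$$

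By (9), $w'/w=r$ at $x_m(r)$. Hence $\log w^2$ is concave, and $\log\Gamma_m(r)+2r(x-\theta(r))$ is its tangent line of slope $2r$. A concave function is the infimum of its tangents, and the horizontal tangent is obtained as $r\to0$. This proves (8).

(b) The functional $B$ is convex and positively homogeneous, because $(y,\rho)\mapsto y^2/\rho$ is. The end conditions are linear. By (10),

$$\ell(m)=-\int_{\mathbb R}\log\frac{m(s)}{m(0)}\,\frac{ds}{2s^2},$$

which is a convex function of $m/m(0)$. For $m=m_0+m_1$, the function $m/m(0)$ is a convex combination of $m_0/m_0(0)$ and $m_1/m_1(0)$. Hence $\ell(m)\le\max\{\ell(m_0),\ell(m_1)\}$, and $\mathscr M$ is a convex cone.

For the same $m$, Jensen's inequality gives

$$\frac{\Gamma_{m_0}(r)+\Gamma_{m_1}(r)}{\Gamma_m(r)}\le\int_0^1\frac{m_0(r/t)+m_1(r/t)}{m(r/t)}\,dt=1 .$$

Since $\Gamma_m(r)$ is positively homogeneous in $m$, it is concave. By (8), so are $w_m(x)^2$ and $w_m(x)$. Thus the feasible set is convex, and the load term in $\Pi$ is convex by (A2). Finally, $2V'(s^2)=(W(s)/s)'$, so $V$ is strictly convex by (A1). ∎

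*Remark 1.* For the potential (3),

$$\Pi(m)=\int_{\mathbb R}\Big[\frac a2\,\frac{(m-r^2\rho)^2}{\rho}+\frac3{32}r^2m^2-\frac\lambda4\,m\Big]dr-\int w_m\,df .$$

The compressive term has become linear. The quantity $\frac12r^2m$ is the canonical strain $\frac12(w')^2$ of [10, 11], now regarded as a function of $r$ instead of $x$.

## 3 Global Extremality of Arch Solutions

Problem $(CP)$ involves only log-concave deflections. The next two lemmas show that nothing is lost by this restriction.

**Lemma 2.** *Let $w$ be an arch that solves $(VI)$. Then the zeros of $u$ in $[0,1]$ are one interior point $c$ and the clamped ends, and they are all simple. Moreover, $w=w_m$ for some $m\in\mathscr M$ with $\ell(m)=1$.*

*As $r\to+\infty$, $r^k\rho(r)$ has a finite positive limit, where $k=4$ if the left end is hinged and $k=6$ if it is clamped. The same holds as $r\to-\infty$ for the right end.*

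**Proof.** Let $c$ be as in the definition of an arch. Then $0<c<1$ and $u(c)=0$. Since $W$ is even, the reflection $x\mapsto1-x$ turns $(VI)$ into a problem of the same kind.

*Step 1: the zeros of $u$.* The function $g$ in (5) is nonincreasing. So $g\ge0$ on $(0,c)$ or $g\le0$ on $(c,1)$, and by reflection we may assume the former. As $W'(0)=0$, this gives $u''\le Cu$ on $(0,c)$. If $u'(c)=0$, then

$$0\le u(x)\le C\int_x^c(y-x)u(y)\,dy\qquad(0\le x\le c).$$

Gronwall's lemma then gives $u=0$ on $[0,c]$, hence $w\equiv0$, a contradiction. Thus $u'(c)<0$.

Consider

$$H=\frac a2(u')^2-W(u)+gu .$$

By (5), $dH=-u\,d\nu$. So $H$ is nonincreasing on $(0,c)$ and nondecreasing on $(c,1)$. At a zero $x_0$ of $u$, it has the limit $\frac a2u'(x_0)^2$. Therefore

$$H\ge\frac a2u'(c)^2>0,$$

and all zeros of $u$ are simple. Since $u$ changes sign only at $c$, it has no other interior zero. It does not vanish at a hinged end, where $u'=0$.

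*Step 2: log-concavity.* We claim that $D:=u^2-wu'>0$ on $(0,1)$. By reflection, it suffices to consider $(0,c]$. The claim is clear at $c$, and at all points of $(0,c)$ where $u'\le0$.

Let $(x_0,x_1)$ be a component of $\{u'>0\}\cap(0,c)$. Then $x_1<c$ and $u'(x_1)=0$. Put $Z=a(u')^2/(2u)$ and $\beta(s)=(W(s)/s)'$. The definitions of $g$ and $H$ give, almost everywhere,

$$Z'=u'\,Y,\qquad Y=\beta(u)-\frac{H}{u^2}.$$

On $(x_0,x_1)$, $u$ increases and $H$ is positive and nonincreasing. By (A1), $Y$ is therefore nondecreasing. If $Y\ge0$ at some point, then $Z$ is nondecreasing from there on. This is impossible, because $Z>0$ on $(x_0,x_1)$ and $Z(x_1)=0$. Hence $Z$ decreases on $(x_0,x_1)$.

It follows that $x_0=0$, since otherwise $Z(x_0)=0$. As $u'/\sqrt u$ decreases, for $0<x<x_1$ we obtain

$$w(x)\frac{u'(x)}{\sqrt{u(x)}}\le\int_0^x\sqrt u\,u'\,dy\le\frac23u(x)^{3/2}.$$

Thus $D\ge u^2/3>0$ there, which proves the claim.

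*Step 3: the transformation.* The function $r=u/w$ has $r'=-D/w^2<0$. It maps $(0,1)$ onto $\mathbb R$, because $\log w\to-\infty$ at both ends. Define $m(r(x))=w(x)^2$. Then (6) holds with $\rho=w^4/D$, and $\rho/m=-1/r'$. So $\ell(m)=1$, $x_m$ is the inverse of $r$, and $w=w_m$. By (9), $B(m)=\|w''\|_2^2$ and $r^2m=u^2$, so $m\in\mathscr M$.

At a hinged left end, $r^4\rho=u^4/D\to u(0)^2>0$. At a clamped left end, put $b=u'(0)>0$. Then $u\sim bx$, $w\sim bx^2/2$ and $D\sim b^2x^2/2$, so that $r^6\rho=u^6/(w^2D)\to8b^2$. The right end follows by reflection. ∎

**Lemma 3.** *For every $w\in X$ there is a $w^*\in X$, which is an arch or zero, such that $w^*\ge w$ and $E(w^*)\le E(w)$.*

**Proof.** Suppose first that $u\in C^1[0,1]$ has finitely many critical points, and hence finitely many zeros. We construct $u^*$ and put $w^*(x)=\int_0^xu^*$.

*Both ends hinged.* Let $u^*$ be the nonincreasing rearrangement of $u$. Then $w^*$ is concave, $w^*\ge w$, $w^*(1)=0$ and $\int W(u^*)=\int W(u)$. Moreover,

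$$\int_0^1({u^*}')^2dx=\int\Big(\sum_{u(x)=s}\frac1{|u'(x)|}\Big)^{-1}ds\le\int\sum_{u(x)=s}|u'(x)|\,ds=\int_0^1(u')^2dx, \tag{11}$$

where $s$ runs over the range of $u$. The inequality is strict unless $u$ is monotone.

*At least one end clamped.* By reflection, let the left end be clamped. The zeros of $u$ cut its graph into positive and negative pieces. Each piece vanishes at both of its ends, except the last piece when $u(1)\neq0$. In that case we leave the last piece in place.

Interchanging a negative piece with a positive piece that follows it raises $w$, and preserves $E$ and the boundary conditions. By such interchanges we put the movable positive pieces first. If $u(1)\le0$, the result is an arch.

If $u(1)>0$, the right end is hinged. After the interchanges there are $0\le c<d<1$ with $u(c)=u(d)=0$ and

$$u\ge0\ \text{on }[0,c],\qquad u\le0\ \text{on }[c,d],\qquad u>0\ \text{on }(d,1].$$

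Put $b=\int_d^1u$, so that $\int_c^d|u|=w(c)+b\ge b$. For $t\in[0,1]$, define $p\in[c,d]$ and $q\in[d,1]$ by

$$\int_p^d|u|=tb,\qquad\int_d^q|u|=(1-t)b .$$

The difference $|u(p)|-|u(q)|$ is continuous in $t$. It is negative at $t=0$ and nonnegative at $t=1$, so we can choose $t$ with $|u(p)|=|u(q)|$. Let $u^*$ be the concatenation of

$$u|_{[0,c]},\qquad u|_{[d,q]},\qquad -u|_{[p,d]},\qquad u|_{[c,p]},\qquad -u|_{[q,1]} .$$

This function is continuous and vanishes at $0$. The first three parts are nonnegative, with total integral $w(c)+b$. The last two are nonpositive, with total integral $-w(c)-b$. Hence $w^*\in X$ is an arch, and $E(w^*)=E(w)$ because $W$ is even.

We have $w^*=w$ on $[0,c]$ and $w^*\ge0\ge w$ on $[d,1]$. For $x\in[c,d]$, put $\tau=q-p$. Then $w^*(x)\ge w(c)$ if $x\le c+\tau$, and $w^*(x)=w(x-\tau)+b$ otherwise. Since $w$ is nonincreasing on $[c,d]$, we get $w^*(x)\ge w(x)$ in both cases.

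*General $w$.* Approximate $w$ in $X$ by nonzero polynomials $w_n\in X$. The arches $w_n^*$ are bounded in $X$, since $W$ is bounded below. A subsequence converges weakly in $X$ and strongly in $C^1$, and its limit has the required properties. ∎

**Theorem 2.** *Assume (A1)–(A3). At most one solution of $(VI)$ is an arch. Such a solution exists if and only if $0$ is not a global minimizer of $(OP)$. When it exists, it is a global minimizer of $(OP)$ and equals $w_{\bar m}$, where $\bar m$ is the unique solution of $(CP)$.*

**Proof.** Suppose that $w_0\ne w_1$ are arch solutions, and let $m_0,m_1$ be given by Lemma 2. Put $m_t=(1-t)m_0+tm_1$, and let $\rho_t,x_t,w_t,u_t$ be the associated functions. By Theorem 1, $w_t\in\mathscr K$, and $\varphi(t)=J(w_t)$ is strictly convex.

By Lemma 2, $\rho_1/\rho_0$ is bounded. Since $m_t(r)=2\big|\int_r^{\pm\infty}s\rho_t(s)\,ds\big|$ for $\pm r\ge0$, we have, uniformly in $r$ as $t\to0$,

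$$\rho_t=(1+O(t))\rho_0,\qquad m_t=(1+O(t))m_0 .$$

Consequently

$$x_t(r)=x_0(r)+O(t),\qquad u_t(x_t(r))=r\sqrt{m_t(r)}=u_0(x_0(r))+O(t).$$

The flat piece of $w_t$ lies within distance $O(t)$ of the interior zero of $u_0$. As $u_0$ is Lipschitz, it follows that $\|u_t-u_0\|_\infty=O(t)$. The bending term is convex and $W$ is $C^2$, so $(VI)$ gives

$$\varphi(t)-\varphi(0)\ge\langle\delta J(w_0),w_t-w_0\rangle-C\|u_t-u_0\|_\infty^2\ge-C't^2 .$$

Thus $\varphi'(0+)\ge0$, and strict convexity yields $J(w_1)>J(w_0)$. Exchanging $w_0$ and $w_1$ gives a contradiction.

Next, suppose that an arch solution $w_0$ exists and that $0\in\mathscr K$. The function

$$t\mapsto J(\sqrt{1-t}\,w_0)=\Pi((1-t)m_0)$$

is strictly convex on $[0,1)$ and tends to $J(0)$ as $t\to1$. Its derivative at $0$ is $\frac12\langle\delta J(w_0),0-w_0\rangle\ge0$. Hence $J(0)>J(w_0)$, and $0$ is not a global minimizer.

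Finally, let $w$ be any global minimizer. Since $f\ge0$, the function $w^*$ of Lemma 3 is also a global minimizer. If $0$ is not a global minimizer, then $w^*$ is an arch solution, and so it is the only one. By Lemma 2, $w^*=w_{\bar m}$ for some $\bar m\in\mathscr M$. By Theorem 1, $\bar m$ is the unique solution of $(CP)$. ∎

Global optimality of a solution can therefore be certified from its shape alone.

From now on, $\bar w$ denotes the arch solution if there is one, and $\bar w=0$ otherwise. In both cases $\bar w$ is a global minimizer. We denote its contact force by $\bar\mu$.

## 4 Existence of the Dual Solution and Uniqueness

Let $\mathscr S$ be the set of finite measures $\mu\ge0$ on $(0,1)$ with $\int\psi\,d\mu>-\infty$. The classical Lagrangian and its dual function are

$$L(w,\mu)=J(w)+\int(\psi-w)\,d\mu,\qquad P^*(\mu)=\inf_{w\in X}L(w,\mu).$$

For a finite measure $\nu\ge0$ on $(0,1)$, let $S(\nu)$ denote the function $\bar w$ for the load $\nu$ and no obstacle. It minimizes $E_\nu(w)=E(w)-\int w\,d\nu$ over $X$. The dual variational inequality, in the form introduced by Mosco, is

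$$(DVI):\quad \hat\mu\in\mathscr S,\qquad\int\big(S(f+\hat\mu)-\psi\big)\,d(\mu-\hat\mu)\ge0\quad\forall\mu\in\mathscr S .$$

**Theorem 3.** *Assume (A1)–(A3). Then*

$$\min_{w\in\mathscr K}J(w)=\max_{\mu\in\mathscr S}P^*(\mu)=P^*(\bar\mu).$$

*The operator $S$ is strictly monotone, $\bar\mu$ is the unique solution of $(DVI)$, and $\bar w=S(f+\bar\mu)$.*

**Proof.** Put $\nu=f+\bar\mu$. If $\bar w$ is an arch, then by (4) it is an arch solution for the load $\nu$ without obstacle. Theorem 2 gives $\bar w=S(\nu)$.

If $\bar w=0$, then $\psi\le0$, and (4) gives $f=\bar\mu=0$. For any $w\in X$, the function $w^*\ge0$ is feasible, so $E(w)\ge E(w^*)\ge0$. Thus $0$ minimizes $E$, and again $\bar w=S(\nu)$.

In both cases $\bar w$ minimizes $L(\cdot,\bar\mu)$ over $X$. Hence $P^*(\bar\mu)=L(\bar w,\bar\mu)=J(\bar w)$, and weak duality gives the first assertion.

Let $\nu_1\ne\nu_2$ and $w_i=S(\nu_i)$. Since $w_2$ is not a critical point of $E_{\nu_1}$, we have $E_{\nu_1}(w_1)<E_{\nu_1}(w_2)$. Adding the inequality with the indices exchanged gives

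$$\int(w_1-w_2)\,d(\nu_1-\nu_2)>0 .$$

So $S$ is strictly monotone, and $(DVI)$ has at most one solution. The measure $\bar\mu$ is a solution, because $\bar w\ge\psi$ with equality $\bar\mu$-almost everywhere. ∎

**Theorem 4.** *Assume (A1)–(A3). If $f+\bar\mu\ne0$, then $\bar w$ is the only global minimizer of $(OP)$. If $f+\bar\mu=0$, the set of global minimizers is $\{\bar w,-\bar w\}\cap\mathscr K$.*

**Proof.** Put $\nu=f+\bar\mu$, and let $w$ be a global minimizer. Since $L(w,\bar\mu)\le J(w)=P^*(\bar\mu)$, the function $w$ minimizes $E_\nu$ over $X$. By Lemma 3,

$$E_\nu(w^*)\le E_\nu(w)-\int(w^*-w)\,d\nu .$$

So $w^*$ also minimizes $E_\nu$, and the last integral is zero. Theorem 2, applied without obstacle, gives $w^*=S(\nu)=\bar w$.

Suppose that $\nu\ne0$. Then $w(x_0)=\bar w(x_0)$ at some $x_0\in(0,1)$. The slopes agree there as well, since $w\le\bar w$. Exchanging the parts of $w$ and $\bar w$ on $[x_0,1]$ produces two elements of $X$ whose values of $E_\nu$ add up to $2\min E_\nu$. Both are therefore minimizers. By (5), the slope of every minimizer solves

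$$au''=W'(u)+\nu((0,x))+\text{const}.$$

Two such solutions that agree on an interval have the same constant, and so agree everywhere. Each of the exchanged functions thus equals both $w$ and $\bar w$.

Suppose that $\nu=0$. Then $J=E$ is even, so $-\bar w$ is a minimizer whenever it is feasible. If $w=0$, then $\bar w=0$ by Theorem 2. Otherwise $u$ is a nonconstant solution of an autonomous second-order equation. It has finitely many critical points, so the explicit construction in Lemma 3 applies.

If both ends are hinged, equality holds in (11), and $w$ or $-w$ is concave. If an end is clamped, say the left one, change the sign of $w$ if necessary so that the last piece of $u$ is negative. Then $w^*$ is obtained by permuting the pieces. By Lemma 2, its slope has only one interior zero, so there are only two pieces. In all cases $w$ or $-w$ is an arch solution without load or obstacle, and hence equals $S(0)=\bar w$. ∎

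The last theorem shows that continuation from the monotone range $\lambda\le\lambda_E$ cannot leave the global minimizer.

**Theorem 5.** *Let $W$ be given by (3). Assume (A2) and (A3), and suppose that $f\ne0$ or $\max\psi>0$. Let $\Sigma\subset\mathbb R\times X$ be the set of all pairs $(\lambda,w)$ that solve $(VI)$. Then $\lambda\mapsto\bar w_\lambda$ is continuous on $\mathbb R$, and its graph is both open and closed in $\Sigma$.*

**Proof.** Under these assumptions $0$ is never a solution. So $\bar w_\lambda$ is an arch, and by Theorem 4 it is the only global minimizer.

If $\lambda_n\to\lambda$, the functions $\bar w_{\lambda_n}$ are bounded in $X$. Every weak limit point minimizes the limiting energy, and the minimum values converge. Hence $\bar w_{\lambda_n}\to\bar w_\lambda$ weakly and $\|\bar w_{\lambda_n}''\|_2\to\|\bar w_\lambda''\|_2$. This proves continuity, and so the graph is closed.

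Now let $(\lambda_n,w_n)\in\Sigma$ converge to $(\lambda,\bar w_\lambda)$. By (A3), the contact sets of $w_n$ eventually lie in a fixed compact subset of $(0,1)$. Testing (4) with a cutoff function bounds the masses of the contact forces. By (5), the functions $g_n$ then have bounded oscillation. Their averages against a fixed cutoff function are bounded too, so $u_n''$ is bounded in $L^\infty$.

Thus $u_n\to\bar w_\lambda'$ in $C^1[0,1]$. By Lemma 2, the limit has only simple zeros: one in the interior, and one at each clamped end, where $u_n$ also vanishes. So $w_n$ is an arch for large $n$, and $w_n=\bar w_{\lambda_n}$ by Theorem 2. ∎

## 5 Some Examples

In this section $W$ is given by (3).

**Example 1 (a gap for the canonical dual).** Let both ends be hinged, let $f=0$ and $\lambda>0$, and fix an obstacle satisfying (A3). We use the normalization $\hat J=J+\lambda^2/2$ of [14]. The analogue of the condition $\mathbf G\succeq0$ for a stress $\sigma\in L^2(0,1)$ is

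$$G_\sigma(v)=\int_0^1\big[a(v'')^2+\sigma(v')^2\big]dx\ge0\qquad\forall v\in X. \tag{12}$$

For such $\sigma$ and for $\mu\in\mathscr S$, the canonical dual function is

$$P^d(\sigma,\mu)=\inf_{v\in X}\Big\{\frac12G_\sigma(v)+\int(\psi-v)\,d\mu\Big\}-\int_0^1\Big(\frac12\sigma^2+\lambda\sigma\Big)dx .$$

Adding (12) for $v=\sin2\pi x$ and $v=1-\cos2\pi x$ gives $\int\sigma\ge-4\pi^2a$. Insert a fixed $v_0\in\mathscr K$ in the infimum, and use $\frac12\sigma(v_0')^2-\frac12\sigma^2\le\frac18(v_0')^4$. This yields

$$P^d(\sigma,\mu)\le C_0+4\pi^2a\lambda,$$

with $C_0$ independent of $\lambda$.

On the other hand, the slope of any $w\in X$ vanishes somewhere. Either $u^2\le\lambda$ everywhere, or $|u|$ passes from $0$ to $\sqrt\lambda$. The integrand of $\hat J$ is at least $\frac18(u^2-2\lambda)^2$, and also at least $\frac12\sqrt a\,|u'|\,|u^2-2\lambda|$. Hence

$$\min_{\mathscr K}\hat J\ge\min\Big\{\frac18\lambda^2,\ \frac12\sqrt a\,\lambda^{3/2}\Big\}.$$

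The canonical duality gap therefore tends to infinity with $\lambda$. A solution $w$ whose stress $\sigma=\frac12(w')^2-\lambda$ satisfied (12) would have $P^d(\sigma,\mu)=\hat J(w)$, with $\mu$ its contact force. So for large $\lambda$ no solution passes this test. Theorems 2 and 3 still apply.

**Example 2 (indentation by a point punch).** Let $f=0$. Let $\psi=h>0$ at one point $x_0\in(0,1)$, and $\psi=-\infty$ elsewhere. Write $e(h)$ for the minimum energy and $F(h)$ for the magnitude of the contact force.

The constraint of $(CP)$ is $w_m(x_0)^2\ge h^2$. By Theorems 1 and 2, $\tau\mapsto e(\sqrt\tau)$ is convex. By Theorem 3,

$$e(k)\ge e(h)+F(h)(k-h)\qquad\forall k>0 .$$

Hence $F(h)/(2h)$ is a subgradient of this convex function at $\tau=h^2$. The secant stiffness $F(h)/h$ is therefore nondecreasing in $h$, for every axial load and every position of the punch.

**Example 3 (pressing loads).** Let $\lambda>\lambda_E$ and $\psi\equiv-\varepsilon$. Let $f=-f_0$, where $f_0$ is any nonzero finite nonnegative measure on $(0,1)$, so that (A2) fails. Put $e_0=\min_XE<0$. By Theorem 4, the minimizers of $E$ are $\pm w_0$, where $w_0=S(0)$ is positive on $(0,1)$. For every $\mu\in\mathscr S$,

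$$P^*(\mu)\le\frac12\big[L(w_0,\mu)+L(-w_0,\mu)\big]\le e_0 .$$

Suppose that $\min_{\mathscr K}J\le e_0$ along a sequence $\varepsilon\to0$. A weak limit $w\ge0$ of minimizers then satisfies $E(w)+\int w\,df_0\le e_0$. This forces $w=w_0$ and $\int w_0\,df_0=0$, which is impossible. So beyond the Euler load, every nonzero pressing load produces a Lagrangian duality gap when $\varepsilon$ is small.

## 6 Conclusions

We have studied the obstacle problem for a uniform Gao beam with hinged or clamped ends under a lifting load. At every axial load, the global minimizer is either the straight beam or, up to the sign symmetry of the force-free case, the only solution with a single hump. In the second case it is given by the strictly convex program $(CP)$. The classical dual is exact even where the canonical dual has a gap.

The results concern the continuous problem. Problem $(CP)$ is infinite-dimensional, and we make no claim about running times or about a particular finite element discretization. Loads that press the beam onto the obstacle are not covered, and Example 3 shows that Theorem 3 fails for them. Beams of variable stiffness and plates are also outside the scope of the proofs.
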